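\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Sparse Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

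\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem of Lan, Waters, Studer, and Baraniuk for SPARFA-M, an alternating algorithm for sparse, non-negative factor analysis of binary data. The proof rests on one observation: an update of the non-negative factor lowers the objective at least as much as a gradient step in the \emph{square root} of that factor. As a result, no non-smooth analysis and no general convergence theorem is needed. The only ingredient beyond calculus is the classical \L{}ojasiewicz inequality for analytic functions. A single bound on the path length yields both convergence to a critical point from every start and convergence to a global optimum from a nearby start. We also show by example that global optima need not be isolated, which determines the exact form of the second assertion. Finally, we extend the result to any finite number of inner iterations.
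\end{abstract}

\section{Introduction}

A table of right and wrong answers carries information both about the learners who gave them and about the questions that were asked. Factor models separate the two. Since the estimated factors are reported to learners and instructors, it matters that the factors themselves settle down during the computation, and not merely the quality of their fit.

\subsection{Sparse Factor Analysis (SPARFA)}

The SPARFA framework of \citet{lan} explains graded responses by a sparse, non-negative matrix $\bW$ that links questions to concepts and a matrix $\bC$ that links concepts to learners. Their algorithm SPARFA-M minimizes a regularized negative log-likelihood over $\bC$ and $\bW$ in turn. Their main result \citep[Thm.~2]{lan} says that the iterates always converge to a critical point, and that they converge to a global optimum when started close to one.

The original proof computes Lipschitz constants, shows that the non-smooth objective is sub-analytic, invokes the Kurdyka-\L{}ojasiewicz (KL) inequality for such functions, and then applies the block coordinate descent theory of \citet{xuyin}.

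\subsection{A Shorter Route to Convergence}

Three observations replace this chain. First, the $\ell_1$-norm is linear on non-negative matrices, so writing the entries of $\bW$ as squares turns the objective into an unconstrained analytic function $G$. Second, a gradient step for $G$ is always an admissible competitor in the update of $\bW$. The decrease of the objective therefore controls $\nabla G$, and by strong convexity it also controls the step length in the original variables. Third, the \L{}ojasiewicz inequality holds uniformly wherever $G$ is close to a given \emph{value}. Since the objective is monotone, we never have to confine the iterates to a neighborhood of a given \emph{point}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:alg} states the algorithm and the results. Section~\ref{sec:rw} compares the argument with earlier ones, and Section~\ref{sec:concl} concludes. The whole proof of the convergence theorem is in Appendix~\ref{app:main}. Appendices~\ref{app:example} and~\ref{app:fista} prove two complements on which it does not depend.

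\section{Statistical Model for Graded Responses}\label{sec:model}

There are $Q$ questions, $N$ learners, and $K$ concepts. The matrix $\bW\in\R^{Q\times K}$ has rows $\bw_i^T$, and $\bC\in\R^{K\times N}$ has columns $\bc_j$. For $(i,j)$ in an arbitrary set $\Omega_{\rm obs}$, we observe $Y_{i,j}\in\{0,1\}$, which equals $1$ with probability $\Phi(\bw_i^T\bc_j)$. Here $\Phi(z)=1/(1+e^{-z})$ in the \emph{logit} case, and $\Phi$ is the standard normal distribution function in the \emph{probit} case. Intrinsic question difficulties can be absorbed into the factors; see Appendix~\ref{app:diff}.

In both cases, the loss $\psi=-\log\Phi$ is positive, decreasing, and real analytic, because $\Phi$ is increasing and analytic with values in $(0,1)$. It is also strictly convex. In the logit case, $\psi''=\Phi(1-\Phi)$. In the probit case, $\psi''=\Phi'\cdot(z\Phi+\Phi')/\Phi^2$, and $z\Phi(z)+\Phi'(z)=\int_{-\infty}^z(z-s)\Phi'(s)\,\mathrm{d}s>0$.

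\section{SPARFA-M: Algorithm and Convergence}\label{sec:alg}

\subsection{Problem Formulation}

We write $\bx=(\bW,\bC)$ and use $\|\cdot\|$ for the Euclidean (Frobenius) norm. Given $\lambda,\mu,\gamma>0$, define on the whole space
\begin{equation}\label{eq:f}
f(\bW,\bC)=\sum_{(i,j)\in\Omega_{\rm obs}}\psi\big((2Y_{i,j}-1)\bw_i^T\bc_j\big)+\lambda\sum_{i,k}W_{i,k}+\frac{\mu}{2}\|\bW\|^2+\frac{\gamma}{2}\|\bC\|^2 .
\end{equation}
We call $\bx$ \emph{feasible} if $\bW\ge0$ entry-wise. At feasible points, the second term equals $\lambda\sum_i\|\bw_i\|_1$. Hence the problem of \citet{lan} is
\[
(\mathrm{P})\qquad \text{minimize } f(\bW,\bC)\quad\text{subject to } \bW\ge0 .
\]
A feasible $\hat\bx$ is a \emph{critical point} of (P) if $\langle\nabla f(\hat\bx),\bx-\hat\bx\rangle\ge0$ for all feasible $\bx$. This is the usual condition $0\in\partial F(\hat\bx)$, where $F$ is $f$ plus the indicator function of the feasible set.

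\subsection{The SPARFA-M Algorithm}

Starting from any $\bx^0$, feasible or not, the outer iterations are
\begin{equation}\label{eq:alg}
\bC^{t+1}=\argmin_{\bC}f(\bW^t,\bC),\qquad \bW^{t+1}=\argmin_{\bW\ge0}f(\bW,\bC^{t+1}).
\end{equation}
Both problems are strongly convex with modulus $m=\min\{\mu,\gamma\}$, so the iterates are well defined. They split into one regression subproblem for each $\bc_j$ and each $\bw_i$, which \citet{lan} solve with the FISTA method of \citet{fista}. As in their analysis, we first take the subproblems to be solved exactly.

\subsection{Convergence Analysis of SPARFA-M}

The following theorem is proved in Appendix~\ref{app:main}.

\begin{thm}[Global convergence of SPARFA-M]\label{thm:main}
For both link functions, the following hold.
\begin{itemize}
\item[(a)] For every $\bx^0$, we have $\sum_t\|\bx^{t+1}-\bx^t\|<\infty$, and $\bx^t$ converges to a critical point $\hat\bx$ of {\rm(P)}.
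\item[(b)] Let $\bx^*$ be a global optimum of {\rm(P)}. For all $\bx^0$ sufficiently close to $\bx^*$, the limit $\hat\bx$ is a global optimum, and $\hat\bx\to\bx^*$ as $\bx^0\to\bx^*$. In particular, if $\bx^*$ is isolated among the global optima, then $\hat\bx=\bx^*$ for all $\bx^0$ sufficiently close to $\bx^*$.
\end{itemize}
\end{thm}

The statement in \citet[Thm.~2]{lan} speaks of convergence to ``this'' global optimum, whereas its proof concludes convergence to ``a'' global minimum. Part~(b) gives the second reading always, and the first reading whenever it is true. Indeed, every global optimum is a fixed point of \eqref{eq:alg}, so a non-isolated optimum cannot attract all nearby starting points. The next result, proved in Appendix~\ref{app:example}, shows that this case occurs.

\begin{thm}[Non-isolated global optima]\label{thm:example}
For both link functions, there is an instance of {\rm(P)} with $K=4$, $Q=8$, $N=13$, and $\lambda,\mu,\gamma>0$ in which no global optimum is isolated.
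\end{thm}

\subsection{Finitely Many Inner Iterations}

In practice, FISTA is stopped after a few steps. Suppose that each subproblem receives an arbitrary positive number of FISTA iterations, started at the current value of its variable. Let the step-size be $1/L'$, where $L'>0$ is a Lipschitz constant for the gradient of the smooth part of the subproblem. We assume that $L'$ stays bounded while the other factor stays bounded, as the constants of \citet{lan} do. Appendix~\ref{app:fista} establishes the following.

\begin{thm}[Convergence with truncated inner iterations]\label{thm:fista}
For this variant of SPARFA-M, Theorem~\ref{thm:main}(a) holds for all starting points, and Theorem~\ref{thm:main}(b) holds for feasible starting points.
\end{thm}

\section{Related Work on the Convergence of Alternating Minimization}\label{sec:rw}

The proof in \citet{lan} combines four auxiliary lemmata with the non-smooth KL inequality of \citet{bdl} and with \citet[Lem.~2.6, Cor.~2.7, Thm.~2.8]{xuyin}. The shortest earlier route to Theorem~\ref{thm:main} that we know follows the general scheme of \citet{abs} and \citet{palm}. Besides sufficient decrease, it requires a non-smooth KL inequality, a subgradient bound derived from the optimality conditions of the subproblems, and, for part~(b), an induction that traps the iterates near $\bx^*$. In contrast, our proof uses the smooth inequality, replaces the subgradient bound by one application of Taylor's theorem, and has no trapping argument.

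For unconstrained analytic objectives, \citet[Thm.~12]{uschmajew} proves convergence of regularized alternating minimization from the classical inequality. That argument does not apply to our function $G$, which need not be convex in the square-root variables and can have critical points that are not critical for (P). \citet{schneider} use analytic parametrizations to transfer the inequality to constrained sets, with gradients projected onto tangent cones. \citet{cai} apply this to block descent on simplices through a parametrization by squares. These works are the closest to ours in their treatment of constraints. In contrast to them, we never transfer the inequality back to the constrained problem. We measure gradients in the new variables and distances in the old ones, and connect the two only through the decrease of the objective.

The individual devices are known. Squared variables are a classical way to remove sign constraints; see \citet{dingwright}, and \citet{ouyang} for their effect on KL exponents. Comparing an exact block update with a gradient step is standard in the smooth case \citep{becktet,jainkar}. Telescoping a power of the objective gap is \L{}ojasiewicz's argument, adapted to iterations by \citet{ama}. Making the inequality uniform by compactness appears in \citet{palm}, on the set of cluster points; we do so on a whole level set, which treats parts (a) and (b) together. Our contribution is the way these devices are combined, along with Theorems~\ref{thm:example} and~\ref{thm:fista}.

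\section{Conclusions}\label{sec:concl}

We have derived the convergence of SPARFA-M from a one-step estimate and a telescoping sum. The classical \L{}ojasiewicz inequality remains an input; the earlier proof uses a generalization of it. The argument needs only that the objective is analytic, is strongly convex in each of two blocks, and has compact feasible sublevel sets. It therefore also applies to other convex, non-negative, analytic losses, such as the squared loss of dictionary learning with non-negative codes and the same regularizers.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use one external result, the gradient inequality of \citet[p.~92]{loj}: \emph{if $G$ is real analytic near $\bp\in\R^n$, then there are $\rho>0$ and $\theta\in(0,1)$ such that}
\begin{equation}\label{eq:loj}
|G(\bu)-G(\bp)|^{\theta}\le\rho\,\|\nabla G(\bu)\|\quad\text{\emph{for all $\bu$ in a neighborhood of $\bp$.}}
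\end{equation}
We also recall that if $\bz^*$ minimizes an $m$-strongly convex function $h$ over a convex set, then every $\bz$ in that set satisfies
\begin{equation}\label{eq:growth}
\tfrac m2\|\bz-\bz^*\|^2\le h(\bz)-h(\bz^*).
\end{equation}

\subsection{Prerequisites}

With the product $\circ$ and the square root taken entry-wise, let
\[
G(\bU,\bC)=f(\bU\circ\bU,\bC),\qquad \bu^t=\big(\sqrt{\bW^t},\bC^{t+1}\big),\qquad D_t=f(\bx^t)-f(\bx^{t+1}),
\]
where $\bx^t$ is feasible, as it is for all $t\ge1$. The function $G$ is analytic everywhere. Its sublevel sets are compact, since $G\ge\frac\mu2\sum_{i,k}U_{i,k}^4+\frac\gamma2\|\bC\|^2$. By \eqref{eq:alg},
\begin{equation}\label{eq:mono}
0\le f(\bx^{t+1})\le G(\bu^t)\le f(\bx^t).
\end{equation}

\begin{lem}[One outer iteration]\label{lem:step}
For every $B$ there is an $A>0$ such that, whenever $\bx^t$ is feasible and $f(\bx^t)\le B$,
\[
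\|\bx^{t+1}-\bx^t\|\le A\sqrt{D_t}\qquad\text{and}\qquad\|\nabla G(\bu^t)\|\le A\sqrt{D_t}.
\]
\end{lem}

\begin{proof}
Adding \eqref{eq:growth} for the two updates gives $\frac m2\|\bx^{t+1}-\bx^t\|^2\le D_t$.

Let $L>0$ bound the norms of $\nabla G$ and $\nabla^2G$ within distance $1$ of the compact set $\{G\le B\}$, which contains $\bu^t$. Put $\bg=\nabla G(\bu^t)$. Since $\bC^{t+1}$ minimizes $G(\sqrt{\bW^t},\cdot)$, the $\bC$-part of $\bg$ vanishes. Thus $\bu^t-\bg/L=(\bU,\bC^{t+1})$ for some $\bU$, and $\bU\circ\bU\ge0$ competes in the update of $\bW$. As $\|\bg/L\|\le1$, Taylor's theorem gives
\[
f(\bx^{t+1})\le G(\bu^t-\bg/L)\le G(\bu^t)-\frac{\|\bg\|^2}{2L}.
\]
By \eqref{eq:mono}, $\|\bg\|^2\le2LD_t$.
\end{proof}

\begin{lem}[Path length]\label{lem:length}
For every $v\in\R$ there are $\varepsilon,\kappa>0$ and $\theta\in[\frac12,1)$ with the following property. If $\bx^T$ is feasible and $v\le f(\bx^t)<v+\varepsilon$ for all $t\ge T$, then $f(\bx^t)\to v$ and
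\[
\sum_{t\ge T}\|\bx^{t+1}-\bx^t\|\le\kappa\,\big(f(\bx^T)-v\big)^{1-\theta}.
\]
\end{lem}

\begin{proof}
Cover the compact set $\{G=v\}$ by finitely many open neighborhoods from \eqref{eq:loj}. Since $G$ has compact sublevel sets, $|G-v|\ge\varepsilon$ outside their union for some $\varepsilon\in(0,1]$. Taking the largest $\rho$ and the largest $\theta$, increased to $\frac12$ if necessary, we obtain
\[
|G(\bu)-v|^\theta\le\rho\,\|\nabla G(\bu)\|\quad\text{whenever } |G(\bu)-v|<\varepsilon .
\]
Let $e_t=f(\bx^t)-v$ for $t\ge T$. Then $e_t=e_{t+1}+D_t$, with $0\le e_{t+1}\le G(\bu^t)-v<\varepsilon$ and $0\le D_t\le1$. Lemma~\ref{lem:step} with $B=v+1$ yields
\[
e_t^\theta\le e_{t+1}^\theta+D_t^\theta\le(\rho A+1)\sqrt{D_t}.
\]
Since $\sum_{t\ge T}D_t\le e_T$, we have $D_t\to0$, and hence $e_t\to0$. If $e_t>0$, concavity of $s\mapsto s^{1-\theta}$ gives
\[
e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)\frac{D_t}{e_t^{\theta}}\ge\frac{1-\theta}{\rho A+1}\sqrt{D_t}\ge\frac{1}{\kappa}\|\bx^{t+1}-\bx^t\|,\qquad \kappa=\frac{A(\rho A+1)}{1-\theta}.
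\]
If $e_t=0$, both ends of this chain are zero. Summing over $t\ge T$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
For $t\ge1$, the values $f(\bx^t)$ decrease to a limit $v$. Lemma~\ref{lem:length} applies for large $T$, so the path has finite length and converges to a feasible point $\hat\bx=(\hat\bW,\hat\bC)$. For all $\bC$ and all $\bW\ge0$, we have
\begin{equation}\label{eq:opt}
f(\bW^t,\bC^{t+1})\le f(\bW^t,\bC),\qquad f(\bW^{t+1},\bC^{t+1})\le f(\bW,\bC^{t+1}).
\end{equation}
Letting $t\to\infty$ shows that each block of $\hat\bx$ is optimal given the other. Hence $\nabla_{\bC}f(\hat\bx)=0$ and $\langle\nabla_{\bW}f(\hat\bx),\bW-\hat\bW\rangle\ge0$ for all $\bW\ge0$, so $\hat\bx$ is critical.

\paragraph{Part (b).}
Let $\bx^*=(\bW^*,\bC^*)$ and $v=f(\bx^*)$, and let $\bx^0\to\bx^*$. Strong convexity gives $m\|\bC^1-\bC^*\|\le\|\nabla_{\bC}f(\bW^0,\bC^*)\|\to\|\nabla_{\bC}f(\bx^*)\|=0$. Then, by \eqref{eq:growth},
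\[
v\le f(\bx^1)\le f(\bx^1)+\tfrac m2\|\bW^1-\bW^*\|^2\le f(\bW^*,\bC^1)\to v .
\]
Thus $\bx^1\to\bx^*$ and $f(\bx^1)\to v$. Once $f(\bx^1)<v+\varepsilon$, Lemma~\ref{lem:length} applies with $T=1$, because $v$ is the minimum of (P). It gives $f(\hat\bx)=v$ and
\[
\|\hat\bx-\bx^*\|\le\|\bx^1-\bx^*\|+\kappa\big(f(\bx^1)-v\big)^{1-\theta}\to0 .
\]
This proves the theorem. \qed

\subsection{Intrinsic Difficulties}\label{app:diff}

\citet{lan} model a difficulty vector $\bd$ as an extra column of $\bW$, paired with a fixed row of ones in $\bC$. The proof above is unchanged if some rows of $\bC$ are constants, or if each column of $\bW$ has its own weight $\lambda\ge0$. This also covers difficulties of either sign, with or without the $\ell_1$-penalty. Write $\bd=\bd_+-\bd_-$ with two non-negative columns, paired with the fixed rows $\one^T$ and $-\one^T$. Exact minimization forces $\bd_+\circ\bd_-=0$, so the iterates and the optima are those of the signed model.

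\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

We construct two groups of questions. At every optimum, the second group lies strictly inside the non-negative orthant, where it can be rotated at no cost.

\subsection{The Instance}

Let $\bh_1=\one,\bh_2,\bh_3,\bh_4\in\{\pm1\}^4$ be the rows of a Hadamard matrix $(h_{r,i})$. Each group has four questions, and we denote their rows of $\bW$ by $\ba_1,\dots,\ba_4$ and $\bb_1,\dots,\bb_4$. Four \emph{shared} learners answer all eight questions correctly. For each $r\in\{2,3,4\}$, two learners answer only the first group and one learner answers only the second group. These three answer question $i$ of their group correctly if and only if $h_{r,i}=1$.

Take $\gamma=\mu<2|\psi'(0)|$. For $M\in\{4,8,32\}$, the function $\psi(z)+\mu|z|/\sqrt M$ has a unique minimizer $z_M$, given by $-\psi'(z_M)=\mu/\sqrt M$, and $0<z_4<z_8<z_{32}$. Define positive numbers $\sigma,\alpha,\beta$ by
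\[
\sigma^2=z_{32}/\sqrt2,\qquad\alpha^2=z_8/\sqrt2,\qquad\beta^2=z_4/2 .
\]
As $\mu\uparrow2|\psi'(0)|$, we have $z_4\to0$, while $z_8$ has a positive limit. We can therefore fix $\mu$ so that $\sigma>\alpha>3\beta$. We write $f_\lambda$ for the objective \eqref{eq:f}.

\subsection{The Optima for $\lambda=0$}

Put $\bp_r=\frac14\sum_ih_{r,i}\ba_i$ and $\bq_r=\frac14\sum_ih_{r,i}\bb_i$. Then
\[
\ba_i=\sum_rh_{r,i}\bp_r,\qquad\bb_i=\sum_rh_{r,i}\bq_r,\qquad\|\bW\|^2=4\sum_r\big(\|\bp_r\|^2+\|\bq_r\|^2\big).
\]
Suppose learner $j$ answers $k_j$ questions and is one of $n_j$ learners with identical data. Let $\bv_j$ be the mean of $(2Y_{i,j}-1)\bw_i$ over those questions. For the three kinds of learner, $(k_j,n_j,\bv_j)$ equals $(8,4,\frac12(\bp_1+\bq_1))$, $(4,2,\bp_r)$, and $(4,1,\bq_r)$. Hence $\|\bW\|^2\ge\sum_j(k_j/n_j)\|\bv_j\|^2$, with equality exactly when $\bp_1=\bq_1$. With $M_j=k_jn_j$, Jensen's inequality and the arithmetic--geometric mean inequality give
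\begin{align*}
f_0(\bx)&\ge\sum_j\Big[k_j\psi(\bv_j^T\bc_j)+\frac\mu2\Big(\frac{k_j}{n_j}\|\bv_j\|^2+\|\bc_j\|^2\Big)\Big]\\
&\ge\sum_jk_j\Big[\psi(\bv_j^T\bc_j)+\frac{\mu|\bv_j^T\bc_j|}{\sqrt{M_j}}\Big]
\ \ge\ \sum_jk_j\Big[\psi(z_{M_j})+\frac{\mu z_{M_j}}{\sqrt{M_j}}\Big].
\end{align*}
The last two inequalities are both tight exactly when $\bc_j=\sqrt{k_j/n_j}\,\bv_j$ and $\|\bv_j\|^2=z_{M_j}\sqrt{n_j/k_j}$ for all $j$. Given this, Jensen's inequality is tight for a first-group learner with pattern $r$ exactly when $h_{r,i}\ba_i^T\bp_r$ does not depend on $i$, that is, when $\bp_r$ is orthogonal to the other $\bp_{r'}$. The same holds for the second group. These conditions and $\bp_1=\bq_1$ also make it tight for the shared learners. So $\bW$ attains the bound, with a suitable $\bC$, if and only if
\begin{equation}\label{eq:frames}
\begin{gathered}
\bp_1=\bq_1,\ \text{ and $(\bp_r)$ and $(\bq_r)$ are orthogonal bases}\\
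\text{with lengths $(\sigma,\alpha,\alpha,\alpha)$ and $(\sigma,\beta,\beta,\beta)$, respectively.}
\end{gathered}
\end{equation}
With $\mathbf{e}_i$ the standard basis vectors, the feasible choice $\ba_i=2\alpha\mathbf{e}_i+\frac{\sigma-\alpha}2\one$ and $\bb_i=2\beta\mathbf{e}_i+\frac{\sigma-\beta}2\one$ satisfies \eqref{eq:frames}. Therefore every global optimum for $\lambda=0$ satisfies \eqref{eq:frames}.

We claim that at every such optimum,
\begin{equation}\label{eq:open}
\bb_1,\dots,\bb_4\text{ are linearly independent and have strictly positive entries.}
\end{equation}
Independence follows from \eqref{eq:frames}. The $\ba_i$ are non-negative and span $\R^4$, so $\bp_1>0$ and $|\bp_r|\le\bp_1$ entry-wise. The vector $\bb_i-\bp_1$ is orthogonal to $\bp_1$ and has length $\sqrt3\beta$. It thus equals $\sum_{r\ge2}\tau_r\bp_r$ with $\sum_r\tau_r^2=3\beta^2/\alpha^2$, whence $\sum_r|\tau_r|\le3\beta/\alpha$. Consequently, $\bb_i\ge(1-3\beta/\alpha)\bp_1>0$.

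\subsection{The Optima for Small $\lambda>0$}

Let $\bx_\lambda$ denote any global optimum for the parameter $\lambda$. As $\lambda\downarrow0$, we have $f_0(\bx_\lambda)\le f_\lambda(\bx_\lambda)\le f_\lambda(\bx_0)\to f_0(\bx_0)$. Thus the $\bx_\lambda$ stay bounded, and their cluster points are optima for $\lambda=0$. Since \eqref{eq:open} is an open condition, we can fix $\lambda>0$ so that it holds at every global optimum.

Consider any such optimum. The shared learners have a common vector $\bc$, because they solve the same strongly convex problem. Choose a plane in $\R^4$ orthogonal to both $\bc$ and $\one$, and let $\mathbf{R}$ rotate this plane by a small non-zero angle while fixing its orthogonal complement. Apply $\mathbf{R}$ to $\bb_1,\dots,\bb_4$ and to the vectors of the three learners who answer only the second group. All observed inner products, all Euclidean norms, and all sums $\one^T\bb_i$ are preserved, so $f_\lambda$ is unchanged. By \eqref{eq:open}, the new point is feasible and differs from the old one. Since the angle can be arbitrarily small, the optimum is not isolated. \qed

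\medskip
The phenomenon persists when difficulties $\bd$ are included. Give each learner $j$ a twin $j'$ with the opposite responses, and double $\lambda$ and $\mu$. For fixed $\bW$, the objective is strictly convex in $(\bC,\bd)$ and invariant under $(\bc_j,\bc_{j'},\bd)\mapsto(-\bc_{j'},-\bc_j,-\bd)$. Its minimizer thus has $\bd=0$ and $\bc_{j'}=-\bc_j$, and at such points the objective equals $2f_\lambda$.

\section{Proof of Theorem~\ref{thm:fista}}\label{app:fista}

We first show that a truncated FISTA run achieves a fixed fraction of the possible decrease. Let $h$ be the objective of one subproblem and $\bz^*$ its minimizer. Let $\bz_0$ be a feasible starting value, and put $\delta=h(\bz_0)-h(\bz^*)$. FISTA obtains $\bz_k$ by a proximal gradient step from $\by_k$, where $\by_1=\bz_0$ and $\by_{k+1}=\bz_k+\omega_k(\bz_k-\bz_{k-1})$, with $\omega_1=0$ and $0\le\omega_k\le1$. By \citet[Lem.~2.3]{fista}, such a step satisfies, for all feasible $\bz$,
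\begin{equation}\label{eq:prox}
h(\bz_k)+\tfrac{L'}2\|\bz_k-\bz\|^2\le h(\bz)+\tfrac{L'}2\|\by_k-\bz\|^2 .
\end{equation}
Taking $\bz=\bz_{k-1}$ shows that $h(\bz_k)+\frac{L'}2\|\bz_k-\bz_{k-1}\|^2$ is non-increasing in $k$, is at most $h(\bz_0)$ for $k=1$, and is at most $h(\bz_1)$ for $k=2$. Hence $h(\bz_k)\le h(\bz_1)\le h(\bz_0)$ for all $k\ge1$, and \eqref{eq:mono} still holds.

On the compact set of feasible points with $f\le B$, we have $L'\le\bar L$ for some $\bar L\ge m$. Put $\tau=m/(2\bar L)$, and apply \eqref{eq:prox} with $k=1$ and $\bz=\bz_0+\tau(\bz^*-\bz_0)$. Convexity and \eqref{eq:growth} give
\[
h(\bz_1)\le h(\bz_0)-\tau\delta+\bar L\tau^2\delta/m=h(\bz_0)-\tau\delta/2 .
\]
Summing over the subproblems, we find that the two gaps
\[
\delta_C=f(\bx^t)-\min_{\bC}f(\bW^t,\bC),\qquad\delta_W=f(\bW^t,\bC^{t+1})-\min_{\bW\ge0}f(\bW,\bC^{t+1})
\]
satisfy $\delta_C+\delta_W\le2D_t/\tau$.

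We can now recover Lemma~\ref{lem:step}. By \eqref{eq:growth}, both $\bC^t$ and $\bC^{t+1}$ lie within $\sqrt{2\delta_C/m}$ of the exact minimizer, and likewise for $\bW$. Hence $\|\bx^{t+1}-\bx^t\|^2\le8(\delta_C+\delta_W)/m$. A gradient step from $\bu^t$ in $\bC$ alone lowers $G$ by at most $\delta_C$, and one in $\bU$ alone lowers it by at most $\delta_W$. The Taylor estimate in the proof of Lemma~\ref{lem:step} therefore gives $\|\nabla G(\bu^t)\|^2\le2L(\delta_C+\delta_W)$.

Lemma~\ref{lem:length} used only \eqref{eq:mono} and Lemma~\ref{lem:step}, so it remains valid. Part~(a) follows as before, because $\bx^1$ is feasible and \eqref{eq:opt} holds up to an error of at most $2D_t/\tau\to0$. For feasible $\bx^0$, part~(b) follows from Lemma~\ref{lem:length} with $v=f(\bx^*)$ and $T=0$. \qed

\end{document}
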